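# Undecidability of strong duality for families of quadratic problems with separable quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient conditions for strong duality with separable quadratic constraints, such as the $Z$-matrix condition, restrict the blocks of the objective and then apply to problems of every size. We prove that no checkable condition of this kind can be complete. Given finitely many rational $6\times6$ matrices, it is undecidable whether all problems on products of spheres built from them have zero duality gap. The same holds for a single matrix of a larger fixed size. Unless P = NP, it is also undecidable whether these problems can be solved in polynomial time. The proof rests on a necessary and sufficient condition for strong duality of such families, valid for arbitrary ellipsoidal constraints, diagonal blocks and linear terms. That condition also shows that the difficult cases are rare. Outside a closed null set of matrices, strong duality is equivalent to the $Z$-matrix condition written in a redundant frame, and an algorithm decides it.

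## 1 Introduction

A quadratically constrained quadratic problem (QCQP) has separable constraints if each variable occurs in only one constraint. Max-Cut, Boolean least squares and the ground state problems of vector spin models have this form, so the class is NP-hard. Zazo and Zazo [1] looked for the subclasses that have zero duality gap. They showed that it suffices for the objective to become a $Z$-matrix once the constraints are diagonalized and some signs are changed. This paper asks whether such conditions can be improved until they are also necessary.

The subject begins with the S-lemma for one constraint, surveyed in [2]. Sign conditions for many constraints are due to Zhang [3], Kim and Kojima [4], and Sojoudi and Lavaei [5]. Wang and Kılınç-Karzan [6] give conditions based on symmetry, and Kojima, Kim and Arima [7] give rules for assembling exact problems from exact parts. All of these are sufficient conditions. Exactness for all objectives is studied in [8], and the set of exact objectives in [9], in both cases for a fixed feasible set.

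Families generated by a fixed list of terms are the subject of valued constraint satisfaction. On finite domains, Thapper and Živný [10] proved that such a family is either solved by a linear relaxation or NP-hard, and their criterion is decidable. On spheres, Kallaugher et al. [11] classified interactions in $\mathbb R^3$ with weights of both signs. Piddock [12] proved that the interaction $-x^Ty$ is hard to approximate in every dimension.

On the side of computability, Protasov [13] showed that the existence of a common invariant cone is undecidable for general families of matrices. A quadratic form contains every block together with its transpose, so our problem requires families closed under transposition. We are not aware of an earlier undecidability result for strong duality in QCQPs.

We make three contributions.

1. **Undecidability.** Strong duality of a family is undecidable for blocks of dimension 6 (Theorem 2), and for a single coupling matrix (Theorem 4). Every sound system of checkable certificates therefore misses infinitely many families with zero gap.
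2. **An exact criterion.** A family has zero gap if and only if all its terms are midpoint concave for some commutative operation on the feasible sets of the blocks. Equivalently, it has a suitable system of invariant cones (Theorem 1). No assumption is made on which terms are available.
3. **Decidability almost everywhere.** A rectangular version of the $Z$-matrix condition is necessary and sufficient outside a closed null set (Theorem 3).

Several ideas are borrowed. Expressibility and improving operations come from valued constraint satisfaction [10]. Auxiliary blocks that produce a norm, and reference blocks shared by all gadgets, appear in [11, 12]. Lemma 7 is a Perron–Frobenius argument [14]. Section 4 uses Mihailova's subgroup [15], and free groups of rational rotations as in [16].

Section 2 defines the families and their duals, and Section 3 derives the criterion. Section 4 proves undecidability, Section 5 gives the algorithm, and Section 6 treats a single matrix. The longer proofs are in Appendices A and B.

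### 1.1 Notation

Norms are Euclidean or spectral. The unit sphere of a subspace $E$ is $\mathbb S(E)$. We write $A\succeq0$ if $A$ is positive semidefinite and $A\ge0$ if its entries are nonnegative. The top eigenspace of a symmetric matrix is that of its largest eigenvalue $\lambda_{\max}$. Cones are closed and convex. A cone is *acute* if any two of its elements have nonnegative inner product.

## 2 Problem formulation

We optimize a quadratic function of $x=(x_1,\dots,x_N)$, where each block $x_i$ satisfies one quadratic constraint $g_i(x_i)\le0$ or $g_i(x_i)=0$.

**Assumption 1.** Each $g_i$ has a positive definite Hessian and takes a negative value.

Indefinite constraints are outside the scope of our criterion. The undecidability results apply all the more when they are allowed.

An affine change in each block turns its constraint set into a unit ball or sphere, and a slack coordinate turns a ball into a sphere. Neither step changes the dual value. We may therefore consider

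$$\max\ f(x)=x^TCx+2b^Tx\qquad\text{s.t.}\quad \|x_i\|^2=1,\quad i=1,\dots,N. \tag{QP}$$

**Definition 1.** A *catalogue* $\Gamma$ is a set of types with the following data. Each type $t$ has a Euclidean space $V_t\neq\{0\}$, a symmetric matrix $D_t$ and a vector $a_t\in V_t$. Each pair of types has a set $\mathcal M_{st}$ of matrices from $V_t$ to $V_s$, with $\mathcal M_{ts}=\mathcal M_{st}^T$.

An *instance* has finitely many blocks $x_i\in\mathbb S(V_{t(i)})$. Its objective is a constant plus a finite combination, with nonnegative weights, of the *terms*

$$x_i^TD_{t(i)}x_i,\qquad a_{t(i)}^Tx_i,\qquad x_i^TMx_j\quad(i\ne j,\ M\in\mathcal M_{t(i)t(j)}).$$

We write $\Gamma_0$ for the catalogue with every $a_t$ replaced by zero.

Catalogues may be infinite. The $Z$-matrix condition describes the catalogue in which $M\ge0$, $a_t\ge0$, and $D_t$ is nonnegative off the diagonal.

For a set $\mathcal M$ of $d\times d$ matrices, $\Gamma(\mathcal M)$ denotes the catalogue with one type, $D=0$ and $a=0$, whose couplings are the members of $\mathcal M$ and their transposes. Its objectives are the sums $\sum w_{ijM}\,x_i^TMx_j$ with $w\ge0$.

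### 2.1 Dual formulation

Put $\Lambda=\operatorname{diag}[\lambda_1I,\dots,\lambda_NI]$. The Lagrangian dual of (QP) is

$$\min\ \gamma+\sum_i\lambda_i\qquad\text{s.t.}\quad\begin{pmatrix}\Lambda-C&-b\\-b^T&\gamma\end{pmatrix}\succeq0, \tag{1}$$

and the semidefinite relaxation is

$$\max\ \operatorname{tr}[CX]+2b^Tx\qquad\text{s.t.}\quad Z=\begin{pmatrix}X&x\\x^T&1\end{pmatrix}\succeq0,\quad \operatorname{tr}[X_{ii}]=1. \tag{2}$$

Both are strictly feasible, so they attain the same value. The $\mathcal S$-property of [1] holds exactly when this is also the value of (QP). For a quadratic function $\varphi$, we write $\varphi(Z)$ for its linearization as in (2).

**Definition 2.** A catalogue is *exact* if all its instances have zero duality gap.

## 3 Analysis of the $\mathcal S$-property in catalogues

We first identify two obstructions that force a duality gap. We then show that there are no others, along the following chain:

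$$\text{no obstruction}\ \Rightarrow\ \text{positive vectors}\ \Rightarrow\ \text{invariant cones}\ \Rightarrow\ \text{rank 1 solutions}.$$

### 3.1 Catalogues with an obstruction

Mark some blocks of an instance as terminals and maximize the objective over the others. The result is a continuous function of the terminals, called a *value function*. Below, a function given on a compact subset of a product of spheres is extended by $-\infty$.

**Definition 3.** An upper semicontinuous function $\psi$ with values in $[-\infty,\infty)$ is *expressible* if, for every continuous $\Phi>\psi$, some value function $g$ satisfies $\psi\le g<\Phi$. A compact set is expressible if the zero function on it is.

**Lemma 1.**

(i) Terms and constants are expressible. Expressibility is preserved by permuting arguments, adding unused arguments, positive multiples, sums, and maximization over an argument.

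(ii) If $\psi\not\equiv-\infty$ is expressible, then so is its set of maximizers.

(iii) Let the $\psi_j$ be expressible and $\sum_j\psi_j<\Phi$, with $\Phi$ continuous. Then there are value functions $g_j\ge\psi_j$ with $\sum_jg_j<\Phi$. One can take $g_j$ from $\Gamma_0$ whenever $\psi_j$ is expressible in $\Gamma_0$.

(iv) An expressible function is the infimum of the value functions above it.

*Proof.* See Appendix A.

**Definition 4.** An *obstruction* is a nonzero subspace $E\subseteq V_t$ with one of the following properties.

- **(O1)** The function $-x^Ty$ on $\mathbb S(E)^2$ is expressible in $\Gamma_0$.
- **(O2)** The function $x^Ty$ on $\mathbb S(E)^2$ is expressible in $\Gamma_0$. Moreover, for some $e\in\mathbb S(E)$, both $e^Tx$ and $-e^Tx$ on $\{e,-e\}$ are expressible in $\Gamma$.

When $\dim E=1$, these are the maximum cut and minimum cut problems.

**Lemma 2.** A catalogue with an obstruction is not exact.

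**Lemma 3.** Suppose a finite rational catalogue has an obstruction (O1). Then, for some $\eta>0$, it is NP-hard to approximate the optimal value within $\eta$ times the sum of the weights.

*Proofs.* See Appendix A.

### 3.2 Catalogues without an obstruction

A nonzero subspace $E\subseteq V_t$ is *pinned* if $\mathbb S(E)$ is expressible in $\Gamma_0$. Every pinned subspace contains a minimal one.

A *resolvent* of type $t$ is a matrix $R=(\lambda I-D_t)^{-1}$ with $\lambda>\lambda_{\max}(D_t)$. A *walk* is an alternating product of couplings and resolvents with matching types,

$$W=M_\ell R_{\ell-1}M_{\ell-1}\cdots R_1M_1,\qquad \ell\ge1 .$$

**Lemma 4.** Let $E\subseteq V_t$ be a minimal pinned subspace, let $M\in\mathcal M_{st}$ satisfy $ME\ne\{0\}$, and let $R$ be a resolvent of type $s$. Then $RM|_E$ is a positive multiple of an isometry $J$. The set $\{(x,Jx):x\in\mathbb S(E)\}$ is expressible in $\Gamma_0$, and $JE$ is a minimal pinned subspace.

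**Lemma 5.** If $\Gamma$ has no obstruction, then every pinned subspace of $V_t$ contains a unit vector $x$ such that

$$x^TWx\ge0,\qquad a_t^Tx\ge0,\qquad a_s^TRW'x\ge0 \tag{3}$$

for all types $s$, walks $W:V_t\to V_t$ and $W':V_t\to V_s$, and resolvents $R$ of type $s$.

*Proofs.* See Appendix A.

These vectors generate cones that take the place of the nonnegative orthant.

**Definition 5.** A *cone system* is a family of cones $H_t\subseteq V_t$ such that

$$MRh\in H_s,\qquad h'^TRh\ge0,\qquad a_t^TRh\ge0 \tag{4}$$

for all $h,h'\in H_t$, all $M\in\mathcal M_{st}$ and all resolvents $R$ of type $t$.

A matrix $C-\Lambda$ is *admissible* if $C$ comes from an instance in which every term $x_i^TD_{t(i)}x_i$ has positive weight. The cone system is *dominant* if no admissible matrix has its top eigenspace orthogonal to $\prod_iH_{t(i)}$.

**Lemma 6.** A catalogue with finitely many types and no obstruction has a dominant cone system.

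**Lemma 7.** Let $(H_t)$ be a dominant cone system, let $u_t$ lie in the relative interior of $H_t$, and put

$$p(x)=\sum_i\big(x_i^TD_{t(i)}x_i+2u_{t(i)}^Tx_i\big).$$

For every instance $f$ and every $\varepsilon>0$, the relaxation (2) of $f+\varepsilon p$ has a unique optimal solution, and that solution has rank 1.

*Proofs.* See Appendix A.

Dominance refers to instances of all sizes. The next notions refer only to individual terms.

**Definition 6.** A *mean* is a commutative operation $\circ$ on each sphere $\mathbb S(V_t)$ such that, acting blockwise,

$$\varphi(x\circ y)\ge\tfrac12\varphi(x)+\tfrac12\varphi(y)\qquad\text{for every term }\varphi. \tag{5}$$

A *modulus* is a map $x\mapsto|x|$ of each sphere to itself with $|-x|=|x|$ and $\varphi(|x|)\ge\varphi(x)$ for every term $\varphi$.

No continuity is required. For $Z$-matrices one can take the entrywise quadratic mean and the entrywise absolute value.

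**Lemma 8.** If every restriction of $\Gamma$ to finitely many types has a dominant cone system, then $\Gamma$ has a mean.

*Proof.* See Appendix A.

Together these lemmas give the criterion.

**Theorem 1.** For any catalogue $\Gamma$ the following are equivalent:

(a) $\Gamma$ is exact.

(b) $\Gamma$ has no obstruction.

(c) Every restriction of $\Gamma$ to finitely many types has a dominant cone system.

(d) $\Gamma$ has a mean.

If $\Gamma=\Gamma_0$, they are also equivalent to the existence of a modulus.

*Proof.* Lemmas 2, 6 and 8 give (a)⇒(b)⇒(c)⇒(d). Letting $\varepsilon\to0$ in Lemma 7 gives (c)⇒(a).

Assume (d). Inequality (5) passes to value functions, by applying the mean to the maximizing blocks. It then passes to expressible functions by Lemma 1(iv). Suppose there is an obstruction, and put $m=e\circ(-e)$, where $e\in\mathbb S(E)$ is arbitrary in case (O1). In case (O1), the points $(e,-e)$ and $(-e,e)$ give $-m^Tm\ge1$. In case (O2), we get $m\in\{e,-e\}$ and $\pm e^Tm\ge0$. Both are impossible, so (b) holds.

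Let $\Gamma=\Gamma_0$. All expressible functions are then even, which excludes (O2). A mean gives the modulus $|x|=x\circ(-x)$. Conversely, a modulus does not decrease any expressible function, and applying it to $(e,-e)$ excludes (O1). ∎

**Corollary 1.** Let $\Gamma=\Gamma_0$ be finite and rational. If $\Gamma$ is exact, its optimal values can be computed within $2^{-L}$ in time polynomial in $L$ and the size of the instance. Otherwise they are NP-hard to approximate in the sense of Lemma 3.

*Proof.* The feasible set of (2) is bounded and has an explicit interior point, so the ellipsoid method applies [17]. If $\Gamma$ is not exact, it has an obstruction, which must be (O1). ∎

The hypothesis $\Gamma=\Gamma_0$ is needed, because minimum cut problems are tractable and can have a gap.

For $\Gamma(\mathcal M)$, call a cone *invariant* if every $M\in\mathcal M$ and its transpose map it into itself.

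**Corollary 2.**

(i) If $\mathcal M$ has an acute invariant cone with nonempty interior, then $\Gamma(\mathcal M)$ is exact.

(ii) If $\Gamma(\mathcal M)$ is exact, there is an acute invariant cone $H\ne\{0\}$ such that $\|M|_{\operatorname{span}H}\|=\|M\|$ for all $M\in\mathcal M$.

*Proof.* The resolvents are positive multiples of $I$, so a cone system is an acute invariant cone. It is dominant if it has interior, which proves (i).

For (ii), take a dominant cone $H$, necessarily nonzero, and let $U$ be its span. The admissible matrix $\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$ leaves $U\oplus U$ invariant. By dominance it attains its top eigenvalue $\|M\|$ on that subspace. ∎

## 4 Nonexistence of a decision procedure

We use one result from group theory. There is a finite presentation $\langle\alpha,\beta\mid\rho_1,\dots,\rho_r\rangle$ for which no algorithm decides whether a given word represents the identity. This is the Novikov–Boone theorem combined with the Higman–Neumann–Neumann embedding [15, Ch. IV].

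Identify $\mathbb R^4$ with the quaternions, with unit $\mathbf 1$, and put

$$\alpha=(3+4\mathbf i)/5,\qquad\beta=(3+4\mathbf j)/5 .$$

These unit quaternions generate a free group $F$. The fact is classical, and we recall the argument. Modulo 5, the integer quaternions form the algebra of $2\times2$ matrices over $\mathbb F_5$, and $3\pm4\mathbf i$ and $3\pm4\mathbf j$ have rank 1. A product of rank 1 matrices is nonzero if the products of consecutive factors are. For a reduced word these products have real part $-7$ or $9$. Hence a reduced word $w$ of length $\ell\ge1$ satisfies $5^\ell w\not\equiv0\pmod 5$, and so $w\ne\mathbf 1$.

Let $\mathcal N\subseteq F$ be the normal closure of the relators. Consider the rational orthogonal maps

$$O_1y=\alpha y\alpha^{-1},\qquad O_2y=\beta y\beta^{-1},\qquad O_{2+j}\,y=\rho_jy\quad(j=1,\dots,r).$$

**Lemma 9.** The orbit of $\mathbf 1$ under the products of the $O_k$ and $O_k^T$ is $\mathcal N$.

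*Proof.* Since $O_k^T=O_k^{-1}$, these products form a group. It preserves $\mathcal N$. It also contains left multiplication by every conjugate of a relator, and hence by every element of $\mathcal N$. ∎

Let $q$ be a positive common denominator of the entries of the $O_k$. For $\omega\in F$, let $q_\omega$ be the least positive integer such that $q_\omega\omega$ is integral. In $\mathbb R^6=\mathbb R\oplus\mathbb R^4\oplus\mathbb R$ define

$$M_k=\operatorname{diag}[1,\,O_k,\,1/q],\qquad c=(1,\mathbf 1,1),\qquad c_\omega=(1,-\omega,-1/q_\omega),\qquad Q_\omega=c\,c_\omega^T .$$

The last coordinate of $M_k$ decays as fast as the denominators can grow. This lets a linear inequality distinguish an exact hit of $\omega$ from a near miss.

**Lemma 10.** Let $W$ range over the products of the $M_k$ and $M_k^T$, including the empty product.

(i) If $\omega\in\mathcal N$, then $c_\omega^TWc<0$ for some $W$.

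(ii) If $\omega\notin\mathcal N$, then $\{M_1,\dots,M_{r+2},Q_\omega\}$ has an acute invariant cone with nonempty interior.

*Proof.* A product of length $\ell$ has the form $W=\operatorname{diag}[1,O,q^{-\ell}]$, where $O$ is orthogonal and $q^\ell O$ is integral. Therefore

$$\begin{aligned}
c^TWc&=1+\mathbf 1^TO\mathbf 1+q^{-\ell}>0,\\
c_\omega^TWc_\omega&=1+\omega^TO\omega+q^{-\ell}q_\omega^{-2}>0,\\
c_\omega^TWc&=(1-\omega^TO\mathbf 1)-q^{-\ell}q_\omega^{-1}.
\end{aligned} \tag{6}$$

The number $1-\omega^TO\mathbf 1$ is a nonnegative integer multiple of $q^{-\ell}q_\omega^{-1}$. It vanishes exactly when $O\mathbf 1=\omega$. So $c_\omega^TWc<0$ if and only if $O\mathbf 1=\omega$, and Lemma 9 gives (i).

Let $\omega\notin\mathcal N$. Let $H$ be the cone generated by all $Wc$, all $Wc_\omega$, and the set

$$B=\{(1,y,\tau):\|y\|+|\tau|\le1\}.$$

It has interior because it contains $B$. Generators of the first two kinds have nonnegative inner products by (6). Every generator has the form $(1,y',\tau')$ with $\|y'\|\le1$ and $|\tau'|\le1$, so its inner product with a point of $B$ is at least $1-\|y\|-|\tau|\ge0$. Thus $H$ is acute.

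The matrices $M_k$ and $M_k^T$ map generators to generators. For $v\in H$, acuteness gives $Q_\omega v=(c_\omega^Tv)c\in H$ and $Q_\omega^Tv=(c^Tv)c_\omega\in H$. ∎

This leads to the main theorem.

**Theorem 2.** There is a fixed finite set $\mathcal M_*$ of rational $6\times6$ matrices with the following property. No algorithm decides, given a rational matrix $Q$ of rank 1, whether $\Gamma(\mathcal M_*\cup\{Q\})$ is exact.

*Proof.* Take $\mathcal M_*=\{M_1,\dots,M_{r+2}\}$ and $Q=Q_\omega$, which is computable from a word for $\omega$. We show that the catalogue is exact if and only if $\omega\notin\mathcal N$.

If $\omega\notin\mathcal N$, apply Lemma 10(ii) and Corollary 2(i).

Let $\omega\in\mathcal N$, and suppose the catalogue is exact. Take $H$ from Corollary 2(ii) and $W$ from Lemma 10(i). Some $v\in H$ has $y=Q_\omega v\ne0$, and $y$ is a multiple of $c$. Both $y$ and $Q_\omega Wy=(c_\omega^TWc)\,y$ lie in $H$. This contradicts acuteness. ∎

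**Corollary 3.** For finite sets $\mathcal M$ of rational $6\times6$ matrices, the following hold.

(i) The exact sets are not recursively enumerable. Every sufficient condition with algorithmically checkable certificates misses infinitely many of them.

(ii) No computable function of $\mathcal M$ bounds the number of blocks in the smallest instance with a gap.

(iii) Unless P = NP, it is undecidable whether the optimal values of $\Gamma(\mathcal M)$ are computable in polynomial time in the sense of Corollary 1.

*Proof.* For fixed $N$, the existence of weights with a gap is a first-order sentence over the reals, and hence decidable [18]. So the sets that are not exact are recursively enumerable. Theorem 2 now gives (i) and (ii), and Corollary 1 gives (iii). ∎

**Remark.** Exactness of $\Gamma(\mathcal M)$ is decidable for $d\le2$. For $d=2$, suppose the cone in Corollary 2(ii) is a ray. In a suitable orthonormal basis every $M$ is then $\operatorname{diag}[m,m']$ with $m\ge|m'|$, so the cone $|x_2|\le x_1$ is invariant. Thus exactness is equivalent to the existence of an acute invariant cone with two independent generators, which is a first-order condition. We do not settle $d=3,4,5$.

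## 5 Algorithms

Let $\mathcal M=(M_1,\dots,M_m)$ now be any tuple of $d\times d$ matrices. We say that it satisfies the *frame condition* if there are an integer matrix $G$ with $d$ rows and rank $d$, and matrices $N_k,N_k'\ge0$, such that

$$G^TG\ge0,\qquad M_kG=GN_k,\qquad M_k^TG=GN_k'\qquad(k=1,\dots,m). \tag{7}$$

For an orthogonal $G$, these relations read $G^TM_kG\ge0$, which is the $Z$-matrix condition. Here $G$ may have more columns than rows. For a given $G$, checking (7) is a linear program.

**Algorithm 1 (exactness test).** Enumerate the integer matrices $G_1,G_2,\dots$ with $d$ rows and rank $d$. For $j=1,2,\dots$:

1. If (7) is solvable with $G=G_j$, return "exact".
2. If some instance with $j$ blocks has a gap, return "not exact".

**Theorem 3.** On rational inputs, Algorithm 1 never gives a wrong answer, and it halts whenever the input is not exact.

There is a closed set $\mathcal X\subseteq(\mathbb R^{d\times d})^m$ of measure zero outside which exactness is equivalent to the frame condition. Among integer inputs with entries in $[-L,L]$, the fraction on which the algorithm does not halt tends to zero as $L\to\infty$.

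*Proof.* Under (7), the columns of $G$ generate an acute invariant cone with interior. Corollary 2(i) gives the first statement.

The exact tuples form a closed set, because the gap of each instance is continuous in the matrices. Let $\mathcal O$ be the interior of the set satisfying the frame condition, and let $\mathcal X$ consist of the exact tuples outside $\mathcal O$. Then $\mathcal X$ is closed and invariant under positive scaling.

Call a tuple reducible if its matrices and their transposes have a nontrivial common invariant subspace. In that case a nonscalar matrix commutes with $M_1$ and $M_1^T$. This is an algebraic condition that fails for a Jordan block, so reducible tuples form a null set.

Let $\mathcal M\in\mathcal X$ be irreducible. The cone $H$ of Corollary 2(ii) then spans $\mathbb R^d$, so it contains a ball with some center $u$ and radius $\varrho>0$. Acuteness gives $u^Tv\ge\varrho$ for every unit vector $v\in H$. Hence, for $\varepsilon>0$, the cone $H$ contains the ball of radius $\varepsilon\varrho^2$ around $(M_k+\varepsilon uu^T)v$. The same holds with $M_k^T$ in place of $M_k$.

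Consider any tuple with

$$\|M_k'-M_k-\varepsilon uu^T\|<\varepsilon\varrho^2\qquad(k=1,\dots,m). \tag{8}$$

Its matrices and their transposes map the unit vectors of $H$ into a compact subset of the interior of $H$. Cover that subset by the interiors of finitely many simplices with rational vertices in $H$. After scaling to integers, these vertices give a matrix $G$ that satisfies (7) for this tuple and all nearby ones.

So the set (8) lies in $\mathcal O$. It contains a ball of radius proportional to $\varepsilon$ at distance $O(\varepsilon)$ from $\mathcal M$. Therefore $\mathcal M$ is not a density point of $\mathcal X$, and $\mathcal X$ is null by Lebesgue's density theorem.

Finally, the part of $\mathcal X$ with entries in $[-1,1]$ is compact and null. The volume of its $1/L$-neighborhood therefore tends to zero, which gives the claim about integer inputs. ∎

## 6 A single coupling matrix

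We apply the results to the simplest family,

$$\max\ \sum_{i\ne j}w_{ij}\,x_i^TMx_j\qquad\text{s.t.}\quad\|x_i\|=1,\qquad\text{where }w_{ij}\ge0. \tag{9}$$

This is a vector spin model with one interaction on an arbitrary weighted directed graph.

For symmetric $M$, the family is exact if and only if $\lambda_{\max}(M)=\|M\|$. If this equality holds, the constant map to a top eigenvector is a modulus. Conversely, a modulus gives

$$\lambda_{\max}(M)\ge|x|^TM\,|-x|\ge-x^TMx$$

for every unit vector $x$. With Corollary 1, the case $M=-I$ recovers the inapproximability of rank-constrained Max-Cut [12].

Without symmetry there is no test at all.

**Theorem 4.** There is a fixed rational square matrix $M_0$ with the following property. No algorithm decides, given a rational matrix $Q$ of rank 1, whether every problem (9) with $M=M_0+Q$ has zero duality gap. The conclusions of Corollary 3 also hold for single matrices of this size.

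*Proof.* See Appendix B.

## Appendix A. Proofs of Section 3

**Proof of Lemma 1.** An upper semicontinuous $\psi$ on a compact metric space is the decreasing pointwise limit of continuous functions $\Phi_n>\psi$. This gives (iv).

For (iii), choose such sequences $\Phi_{j,n}$ for the $\psi_j$. The compact sets $\{\sum_j\Phi_{j,n}\ge\Phi\}$ decrease to the empty set, so one of them is empty. For that $n$, choose $\psi_j\le g_j<\Phi_{j,n}$.

A sum of value functions is a value function, obtained by using disjoint auxiliary blocks. So (iii) proves closure under sums. If $\max_y\psi(x,y)<\Phi(x)$, choose $\psi\le g<\Phi$ and maximize $g$ over $y$. The rest of (i) is immediate.

For (ii), the expressible functions $n(\psi-\max\psi)$ decrease to the function $\chi$ that is $0$ on the maximizers and $-\infty$ elsewhere. By the same compactness argument, one of them lies below any given continuous $\Phi>\chi$. ∎

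The next two proofs use a consequence of (O1). Its maximizers form the relation $y=-x$, and composing with this relation shows that $x^Ty$ on $\mathbb S(E)^2$ is expressible in $\Gamma_0$. Hence so is

$$\|x+y\|+\|x-y\|=\max_{z,z'\in\mathbb S(E)}\ z^T(x+y)+z'^T(x-y). \tag{10}$$

This function is at most $2\sqrt2$, with equality exactly when $x\perp y$.

**Proof of Lemma 2.** In case (O1), let $k=\dim E$. Take terminals $x_1,\dots,x_{k+1}$, and two more terminals $z,z'$ for each pair of them. Add the bilinear expressions in (10) over all pairs. Since $E$ does not contain $k+1$ orthonormal vectors, the maximum is less than $\gamma=\sqrt2\,k(k+1)$. The same expression equals $\gamma$ for suitable unit vectors $v_x\in\mathbb R^{k+1}$, one for each terminal $x$. Fix any $e\in\mathbb S(E)$ and any unit vector $v_0$.

In case (O2), take $x^Ty+e^Tx-e^Ty$ with $x,y\in\{e,-e\}$. Its maximum is $1$. Planar unit vectors $v_0,v_x,v_y$ at angles $0,\pi/3,2\pi/3$ give

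$$v_x^Tv_y+v_0^Tv_x-v_0^Tv_y=3/2=:\gamma .$$

In both cases Lemma 1(iii) replaces the summands by larger value functions, and gives an instance with optimum below $\gamma$. The gadgets with two terminals have no linear terms.

We construct a feasible $Z$ as a Gram matrix. Attach $v_0$ to the constant $1$, and attach $e_l\,v_x$ to coordinate $l$ of the terminal $x$, where $e_l$ is coordinate $l$ of $e$.

Consider a gadget $g$ for a summand $\pm x^Ty$. Choose random signs $\sigma,\tau$ with $\mathbb E\,\sigma\tau=v_x^Tv_y$. Set the terminals to $\sigma e$ and $\tau e$, and set the auxiliary blocks optimally. The assignment $\sigma\mapsto v_x$, $\tau\mapsto v_y$ preserves inner products. After enlarging the target space, it extends to a linear isometry of the finite-dimensional space $L^2$ of functions of $(\sigma,\tau)$.

This isometry attaches vectors to the auxiliary coordinates. They satisfy the trace constraints, and the gadget contributes

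$$\mathbb E\,g(\sigma e,\tau e)\ge\pm v_x^Tv_y .$$

A gadget with one terminal is treated in the same way, using $1\mapsto v_0$ and $\sigma\mapsto v_x$. So (2) has value at least $\gamma$. ∎

**Proof of Lemma 3.** Let $k=\dim E$, and let $z=(z_1,\dots,z_{k-1})$ be reference blocks. Define $\psi(z,x,y)=(1-x^Ty)/2$ on the set where $(z,x)$ and $(z,y)$ are both orthonormal bases of $E$. This function is expressible by (10) and Lemma 1. Its finite values are $0$ and $1$.

Let $\Delta(z,x)$ be the determinant of the projections of $z_1,\dots,z_{k-1},x$ onto $E$, in a fixed orthonormal basis. The compact sets

$$A_0=\{\Delta(z,x)\Delta(z,y)\ge0\},\qquad A_1=\{\psi=1\}$$

are disjoint. Given $\delta>0$, choose a continuous $\Phi$ with values in $[\delta,1+\delta]$, equal to $\delta$ on $A_0$ and to $1+\delta$ on $A_1$. Then $\Phi>\psi$, so some value function satisfies $\psi\le g<\Phi$.

For a graph with $m$ edges and maximum cut $\mu$, add $g(z,x_i,x_j)$ over the edges, with the same $z$ throughout. The optimum is at least $\mu$. It is at most $\mu+\delta m$, because the sign of $\Delta(z,x_i)$ defines a cut, and each uncut edge contributes less than $\delta$. Rounding the weights of the fixed gadget to rationals changes the optimum by at most $\delta m$.

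Approximating $\mu$ within any ratio above $16/17$ is NP-hard [19], and $\mu\ge m/2$. For small $\delta$ it is therefore NP-hard to approximate our optimum within $\delta m$. The total weight is a constant times $m$. ∎

**Proof of Lemma 4.** Write $R_\lambda=(\lambda I-D_s)^{-1}$ and $\phi_\lambda(x)=x^TM^TR_\lambda Mx$. Let $\theta(\lambda)>0$ be the maximum of $\phi_\lambda$ on $\mathbb S(E)$. The maximizers form the sphere of a subspace $E_\lambda\subseteq E$.

The function $\theta$ is monotone, and hence differentiable almost everywhere. Fix a point $\lambda$ of differentiability. For $x\in\mathbb S(E_\lambda)$, the function $\theta(\cdot)-\phi_{(\cdot)}(x)$ has a minimum at $\lambda$. Therefore $\|R_\lambda Mx\|^2=-\theta'(\lambda)$. Call this positive number $\kappa^2$, with $\kappa>0$.

For unit vectors $x\in E$ and $y\in V_s$, put $\xi=y-R_\lambda Mx/\kappa$. Then

$$y^TD_sy+\tfrac2\kappa\,y^TMx=\lambda+\phi_\lambda(x)/\kappa^2-\xi^T(\lambda I-D_s)\xi .$$

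The left side is expressible in $\Gamma_0$. Its maximizers are the pairs $(x,R_\lambda Mx/\kappa)$ with $x\in\mathbb S(E_\lambda)$. So $E_\lambda$ is pinned, and minimality gives $E_\lambda=E$.

Thus $\phi_\lambda$ is constant on $\mathbb S(E)$ for almost every $\lambda$, and by continuity for every $\lambda$. Then $\theta$ is differentiable everywhere, and the argument applies to every resolvent, with $J=R_\lambda M|_E/\kappa$.

Projecting the graph of $J$ shows that $JE$ is pinned. A smaller pinned subspace of $JE$ would pull back to a smaller one of $E$. ∎

**Proof of Lemma 5.** Pass to a minimal pinned subspace $E$. By repeated use of Lemma 4, each map $RW'|_E$ is either zero or a positive multiple of an isometry whose graph is expressible in $\Gamma_0$.

*Walks from $t$ to $t$.* Adding one last coupling shows that $y^TWx$ on $\mathbb S(E)^2$ is expressible in $\Gamma_0$. So is $y^TWx+x^TWy=y^TBx$, where $B$ is the compression of $W+W^T$ to $E$.

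Maximizing over $y$ gives $\|Bx\|$, whose maximizers pin the top eigenspace of $B^2$. By minimality, $B^2=\nu^2I$ for some $\nu\ge0$.

Suppose $\nu>0$. Then $O=B/\nu$ is a symmetric involution, and $O\ne-I$ because (O1) fails. The maximizers of $y^TBx$ form the graph of $O$. The three relations $y=Ox$, $z=Oy$ and $x=Oz$ therefore pin the nonzero fixed space of $O$, so $O=I$. In all cases $x^TWx\ge0$ on $E$.

*Linear terms.* The functionals $a_t^Tx$ and $a_s^TRW'x$ are expressible on $\mathbb S(E)$. If their nonnegative combinations do not fill the dual space of $E$, they lie in a closed half-space. Its unit normal is the required vector $x$.

Otherwise every linear function on $\mathbb S(E)$ is expressible. One functional cannot positively span the dual space, so $ME\ne\{0\}$ for some coupling $M$. The walk $M^TRM$ then has $\nu>0$, and $x^Ty$ is expressible in $\Gamma_0$.

Take an orthonormal basis $e,e^{(2)},\dots,e^{(k)}$ of $E$. The functions $\|x\pm e^{(j)}\|=\max_y y^T(x\pm e^{(j)})$ are expressible. Their sum over both signs and all $j\ge2$ is maximal exactly at $\pm e$. This gives (O2), a contradiction. ∎

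**Proof of Lemma 6.** For a cone system, let $U_t$ be the smallest $D_t$-invariant subspace containing $H_t$. It is spanned by the vectors $Rh$, so (4) gives

$$MU_t\subseteq\operatorname{span}H_s\subseteq U_s\qquad(M\in\mathcal M_{st}). \tag{11}$$

Transposes are included among the couplings. Hence the spaces $U_t^\perp$ are also preserved by all couplings and resolvents.

The zero cones form a cone system. Choose a system with $\sum_t\dim U_t$ maximal, and suppose it is not dominant. Let $A$ be an admissible matrix whose top eigenspace $K$ is orthogonal to $H=\prod_iH_{t(i)}$. Put $U=\bigoplus_iU_{t(i)}$.

*Step 1: $K\subseteq U^\perp$.* Let $L\subseteq U$ be the smallest $A$-invariant subspace containing $H$. By (11), the off-diagonal part of $A$ maps $L$ into $\operatorname{span}H$. So the block diagonal part of $A$ also preserves $L$. The weights of the $D_{t(i)}$ are positive, and therefore $L=U$. Since $K^\perp$ is invariant and contains $H$, it contains $U$.

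*Step 2: a pinned subspace of some $U_t^\perp$.* The inclusion $K\subseteq U^\perp$ persists when $A$ is replaced by $A-\Lambda$ with $\Lambda$ small. The convex function $\lambda\mapsto\lambda_{\max}(A-\Lambda)$ is differentiable on a dense set, so we may assume that it is differentiable at $0$.

Its gradient there equals $(-\|z_i\|^2)_i$ for every unit vector $z\in K$. Hence the numbers $r_i=\|z_i\|$ do not depend on $z$.

Substituting $z=(r_ix_i)_i$ in $z^TAz$ gives an instance of $\Gamma_0$. Its maximizers are the $x$ with $(r_ix_i)_i\in K$. Fix $i$ with $r_i>0$, and let $t=t(i)$. Then $E=\{z_i:z\in K\}\subseteq U_t^\perp$ is pinned.

*Step 3: a larger system.* Take $x\in E$ from Lemma 5.

Suppose first that some coupling does not annihilate $x$. Let $H_s'$ be the cone generated by the vectors $Wx$, over all walks from $t$ to $s$. The product $W'^TRW$ of two such walks is a walk from $t$ to $t$, so (3) implies (4).

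Suppose instead that all couplings annihilate $x$. Write $x=z_i$ with $z\in K$, and put $S=\lambda_{\max}(A)I-A\succeq0$. Then $0=z_i^T(Sz)_i=x^TS_{ii}x$, so $S_{ii}x=0$. Thus $x$ is an eigenvector of $D_t$. The ray $H_t'=\mathbb R_+x$, with zero cones for the other types, satisfies (4).

In both cases $(H_s')$ is a nonzero cone system with $H_s'\subseteq U_s^\perp$. The orthogonal sums $H_s+H_s'$ form a cone system that contradicts maximality. ∎

**Proof of Lemma 7.** Let $C$ be the quadratic part of $f+\varepsilon p$. Its linear coefficient is $b+\varepsilon u$, where $u=(u_{t(i)})_i$ and each block of $b$ is a nonnegative multiple of $a_{t(i)}$.

Take an optimal solution of (1). Then $A=C-\Lambda\preceq0$ is admissible, and $b+\varepsilon u$ lies in its range. Suppose $A$ is singular, and let $\Pi$ be the orthogonal projector onto its kernel, which is its top eigenspace.

For $\mu>0$, write $\mu I-A=R^{-1}-B$, where $B$ is the off-diagonal part of $A$. The blocks of $R$ are positive multiples of resolvents. By (4), $BR$ preserves $H=\prod_iH_{t(i)}$. Since $BR$ is similar to $R^{1/2}BR^{1/2}\prec I$, we have

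$$(\mu I-A)^{-1}=R\int_0^\infty e^{-s}e^{sBR}\,ds .$$

This matrix maps $H$ into $RH$. Multiply by $\mu$, use (4), and let $\mu\to0$. We obtain

$$h'^T\Pi h\ge0,\qquad b^T\Pi h\ge0\qquad(h,h'\in H).$$

By dominance, $\Pi h\ne0$ for some $h\in H$. For small $\delta>0$ we have $u-\delta h\in H$, and so $u^T\Pi u\ge\delta^2h^T\Pi h>0$. Thus $(b+\varepsilon u)^T\Pi u>0$, which contradicts the range condition.

Therefore $\Lambda-C\succ0$, and the matrix in (1) has a kernel of dimension at most one. By complementary slackness, every optimal $Z$ has its range in this kernel. Its last diagonal entry is $1$, so it is unique and has rank 1. ∎

**Proof of Lemma 8.** A mean is a point of the compact product of spheres indexed by the triples $(t,x,y)$ with $x,y\in\mathbb S(V_t)$. Each requirement on a mean is a closed condition on finitely many coordinates. By Tychonoff's theorem, it suffices to satisfy finitely many of them.

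Take finitely many triples, closed under $(t,x,y)\mapsto(t,y,x)$, and finitely many couplings. Create two blocks for each triple, and let $\varphi$ range over all resulting terms. Let $\xi$ and $\zeta$ assign $x$ and $y$, respectively, to both blocks of $(t,x,y)$. On the feasible set of (2), maximize

$$\Psi(Z)=\min_\varphi\Big[\varphi(Z)-\tfrac12\varphi(\xi)-\tfrac12\varphi(\zeta)\Big]+\varepsilon p(Z).$$

By the minimax theorem, there are weights $w_\varphi\ge0$ such that every maximizer of $\Psi$ maximizes $\sum w_\varphi\varphi+\varepsilon p$. By Lemma 7, the maximizer is unique and comes from a feasible point $z^\varepsilon$.

The function $\Psi$ is unchanged by exchanging the two copies of all triples. It is also unchanged by exchanging $x$ and $y$ in all triples. Uniqueness makes $z^\varepsilon$ invariant under both exchanges, so it defines a commutative operation on the chosen triples.

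At the average of the matrices $Z$ of $\xi$ and $\zeta$, every bracket vanishes. Hence $z^\varepsilon$ satisfies (5) up to $O(\varepsilon)$. Any limit point as $\varepsilon\to0$ satisfies the chosen requirements. ∎

## Appendix B. Proof of undecidability for a single matrix (Section 6)

We encode the matrices of Section 4 by mutually incomparable oriented paths, a standard device in the theory of graph homomorphisms.

Let $L_1=\kappa Q_\omega$, where $\kappa>0$ is chosen below. Let $L_2,\dots,L_m$ list the members of $\mathcal M_*$, their transposes, and finally $L_m=I$. For $k=1,\dots,m$, consider the sequence of heights

$$\pi_k=(0,1,\dots,k,\ k+1,\ k,\ k+1,\dots,m+2),$$

which has $m+4$ steps.

Join a bottom vertex $o$ of height $0$ to a top vertex of height $m+2$ by $m$ internally disjoint paths, where path $k$ has heights $\pi_k$. Let $M$ be a matrix of $6\times6$ blocks indexed by the vertices. Each edge gives one block, in the row of its upper end and the column of its lower end. That block is $L_k$ for the first edge of path $k$, and $I$ for every other edge. All remaining blocks are zero.

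Let $M_0$ be $M$ with the block $L_1$ replaced by zero. It depends on neither $\omega$ nor $\kappa$, and $M-M_0$ has rank 1. Fix an integer $\kappa>\|M_0\|$.

*Recovering the $L_k$.* Let $P_k$ be the product that applies $M$ at each ascent of $\pi_k$ and $M^T$ at its descent. Its blocks are sums over walks in the graph whose heights change as in $\pi_k$.

Such a walk rises by $m+2$, so it goes from the bottom to the top. Its intermediate heights lie between $1$ and $m+1$, so it stays in one path. It has as many steps as that path, so it never backtracks, and the path must be path $k$.

Thus the only nonzero block of $P_k$ is $L_k$, from the bottom to the top. Consequently $\widehat L_k=P_m^TP_k$ acts as $L_k$ at $o$ and vanishes elsewhere.

*The case $\omega\notin\mathcal N$.* Take one copy of the cone of Lemma 10(ii) for each vertex. Their product is acute, has interior, and is preserved by $M$ and $M^T$. By Corollary 2(i), the family (9) is exact.

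*The case $\omega\in\mathcal N$.* Suppose the family is exact, and take $H$ from Corollary 2(ii). Since $\|M\|\ge\|L_1\|\ge\kappa>\|M_0\|$, the matrices $M$ and $M_0$ differ on $H$. So some $v\in H$ has $c_\omega^Tv_o\ne0$.

Then $y=\widehat L_1v$ lies in $H$ and is a nonzero multiple of $c$ placed at $o$. Let $W$ be the product from Lemma 10(i), and let $\widehat W$ be the corresponding product of the $\widehat L_k$. We get

$$\widehat L_1\widehat Wy=\kappa\,(c_\omega^TWc)\,y\in H,$$

which contradicts acuteness.

So (9) is exact if and only if $\omega\notin\mathcal N$. The proof of Corollary 3 applies without change. ∎
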